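\documentclass[a4paper,12pt]{article}
\usepackage{amssymb,amsmath}
\usepackage{enumerate}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\head}[1]{\par\vspace{12pt}\noindent{\bf #1}.}
\newcommand{\done}{$\blacksquare$\par\vspace{12pt}}

\title{Finiteness of Equilibria without the Curvature Condition: Twice Differentiability and the Golden Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
This paper asks how smooth quasi-concave utility functions must be for Debreu's theorem on the generic finiteness of equilibria to hold without any curvature condition. Utility functions with locally Lipschitz derivatives are sufficient for any numbers of consumers and goods, and a version of this result holds in Banach spaces. Continuously differentiable marginal rates of substitution, which are sufficient under the curvature condition, are not sufficient without it. For three goods we find the exact threshold. If utilities and marginal rates of substitution are of H\"older class $C^s$, then the theorem is true for $s>(1+\sqrt5)/2$ and false for $s<(1+\sqrt5)/2$.
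\end{abstract}

\section{Introduction}
A main reason for differentiating preferences is to show that equilibrium is determinate. Debreu (1970) proved that an exchange economy with continuously differentiable demand has finitely many equilibrium prices for almost every endowment. Debreu (1972, 1976) derived such demand from two assumptions. The first is that the normal field $g$ of the indifference surfaces is $C^1$. This is weaker than the existence of a $C^2$ utility function, and Hosoya (2022) named the corresponding class of functions $C^1_*$. The second is the {\bf curvature condition}: $\langle v,Dg(x)v\rangle<0$ for all $v\neq0$ tangent to the indifference surface. Hosoya showed that quasi-concavity of a non-degenerate $C^1_*$ function is equivalent to the weak form of this inequality, exactly as in the $C^2$ case. The strict form is a real restriction, as the example of Katzner (1968) shows.

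It is therefore natural to ask whether Debreu's theorem needs the strict inequality, and whether $C^1_*$ can replace $C^2$ here too. Earlier extensions of the theorem do not answer these questions. Rader (1973), Shannon (1994), and Ha (2023) impose Lipschitz or measure-theoretic conditions on demand. Smale (1974) treats generic utility functions, and Blume and Zame (1992) and Ioffe (2011) assume semi-algebraic or similar structure. The closest results known to us are those of Pascoa and Werlang (1999), who assume concave utility functions whose bordered Hessians vanish only on a null set, and of Shannon and Zame (2002), who allow infinitely many goods under a condition of quadratic concavity. However, a smooth quasi-concave function may have no concave transform (Kannai, 1977), its curvature may vanish on a set of positive measure, and its demand may be multi-valued.

We present three results. First, the curvature condition can be deleted if the utility functions have locally Lipschitz derivatives, in particular if they are $C^2$ (Theorem 1). Second, for three goods and any number of consumers, it can still be deleted if the utility functions and their normal fields are $C^s$, where $s$ exceeds the golden ratio
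\[\varphi=\frac{1+\sqrt5}{2}\]
(Theorem 2). Third, this is false for every $s<\varphi$, even for two consumers with strictly quasi-concave utility functions (Theorem 3). In particular, it is false for $C^1_*$. Thus the gap between $C^1_*$ and $C^2$, which is invisible in the characterization of quasi-concavity, decides whether equilibrium is determinate.

Several of our tools are borrowed. We use the change of variables of Minty (1962), as in Alberti and Ambrosio (1999), and the argument behind Stepanov's differentiability theorem. Lemma 3 uses polynomial approximation in the manner of Yomdin (1983). Theorem 3 exploits the loss of smoothness under partial minimization, a phenomenon studied by Kiselman (1986).

Subsection 2.1 contains the definitions, and Subsection 2.2 the theorems and their proofs. Section 3 discusses other numbers of goods and the cases that remain open.

\section{Main Results}

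\subsection{Preliminaries}
Let $X$ be a Banach space, and fix a num\'eraire $e\in X$. An {\bf economy} consists of $m\ge2$ quasi-concave $C^1$ functions $u_i$, defined on open and convex sets $U_i\subset X$, such that $\langle e,Du_i\rangle>0$. Define
\[\nu_i=\frac{1}{\langle e,Du_i\rangle},\qquad g_i=\nu_iDu_i.\]
Quasi-concavity implies that
\begin{equation}\label{QC}
u_i(v)\ge u_i(x_i)\ \Longrightarrow\ \langle v-x_i,g_i(x_i)\rangle\ge0.
\end{equation}
An {\bf equilibrium} at the endowment $\omega\in X^m$ is a pair of an allocation $x=(x_1,...,x_m)$ and a price $p\in X'$ such that $\langle e,p\rangle=1$, $\sum_ix_i=\sum_i\omega_i$, and $x_i$ maximizes $u_i$ subject to $\langle x_i-\omega_i,p\rangle\le0$. By (\ref{QC}) and Lagrange's rule, the last requirement is equivalent to $g_i(x_i)=p$ and $\langle x_i-\omega_i,p\rangle=0$. Hence every equilibrium allocation belongs to
\[M=\{x\,|\,g_1(x_1)=\cdots=g_m(x_m)\}.\]
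We regard the following as functions on $M$:
\[p=g_1(x_1),\quad t=(u_i(x_i))_i,\quad \nu=(\nu_i(x_i))_i,\quad w=(\langle x_i,p\rangle)_i.\]
Given $x,x'\in M$, we write $p'=p(x')$, $\Delta p=p'-p$, and so on. The letters $c,C$ denote positive constants that may change from line to line.

An economy is {\bf standard} if $X=\R^\ell$, $U_i=\R^\ell_{++}$, $e$ is the last unit vector, $Du_i\gg0$, and each set $\{u_i\ge u_i(v)\}$ is closed in $\R^\ell$. In this case, the equilibrium allocations for a compact set of endowments in $\R^{m\ell}_{++}$ form a compact subset of $M$. We write $x_i=(z_i,y_i)\in\R^{\ell-1}\times\R$, $p=(\bar p,1)$, $g_i=(\bar g_i,1)$, $\omega_i=(\bar\omega_i,\omega_{i\ell})$, and $r=\sum_iz_i$. A standard economy is {\bf generically finite} if almost every $\omega\in\R^{m\ell}_{++}$ has finitely many equilibrium prices. We count prices because the allocation need not be unique without strict quasi-concavity.

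For $1<s<2$, a function is $C^s$ (resp.\ $C^{s+1}$) if its first (resp.\ second) derivative is locally H\"older continuous with exponent $s-1$. For $1\le s<2$, we say that $u_i$ is $C^s_*$ if both $u_i$ and $g_i$ are $C^s$. For $s=1$, this is Hosoya's class.

Let $\HH^n$ be the Hausdorff measure. We use the following facts from Federer (1969). A Lipschitz map from a subset of one Euclidean space into another extends to the whole space, and it preserves $\HH^n$-null sets. The product of an $\HH^n$-null set and $\R^k$ is $\HH^{n+k}$-null. A locally Lipschitz map $F:\R^n\to\R^n$ is differentiable almost everywhere, and satisfies the {\bf area formula}
\[\int\#(B\cap F^{-1}(v))\,dv=\int_B|\det DF|\]
for measurable $B$. Finally, let $\eta>0$, and suppose that for each small $\tau\in\{2^{-1},2^{-2},...\}$, a set $B_\tau$ is covered by $C\tau^{-n+\eta}$ balls of radius $C\tau$. Then the points that belong to infinitely many $B_\tau$ form an $\HH^n$-null set. We call this the {\bf covering principle}.

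\subsection{Results}
A set $W$ of allocations is {\bf uniform} if there exists $L>0$ such that, for all $x\in W$ and all $i$, the numbers $\|x_i\|$, $|u_i(x_i)|$, $\|Du_i(x_i)\|$, $\nu_i(x_i)$ are at most $L$, and $Du_i$ is defined and $L$-Lipschitz on the ball of radius $1/L$ around $x_i$. If each $Du_i$ is locally Lipschitz, then every compact set is uniform.

\head{Theorem 1} The following two claims hold.
\begin{enumerate}[1)]
\item Let $W$ be uniform, and fix any $\omega\in X^m$. For $b\in\R^{m-1}$, put $b_m=-\sum_{i<m}b_i$, and let $n(b)$ be the number of prices of those equilibria at $(\omega_i+b_ie)_i$ whose allocations lie in $W$. Then $n$ is bounded by an integrable function.
\item A standard economy in which every $Du_i$ is locally Lipschitz is generically finite.
\end{enumerate}

\head{Proof} Divide the set of $x\in W\cap M$ with $\sum_ix_i=\sum_i\omega_i$ into finitely many pieces, on each of which $t$ has a sufficiently small diameter. Let $x,x'$ be in the same piece. For a small $h\in X$, put
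\[v=h+\big(\nu_i\Delta t_i-\langle h,p\rangle+C_1(|\Delta t_i|^2+\|h\|^2)\big)e.\]
If $C_1(|\Delta t_i|+\|h\|)\le1$, then $\|v\|\le C(|\Delta t_i|+\|h\|)$, where $C$ does not depend on $C_1$. Therefore, for a large fixed $C_1$,
\[u_i(x_i+v)\ge t_i+\langle v,p\rangle/\nu_i-L\|v\|^2\ge t_i'.\]
By (\ref{QC}) at $x_i'$, we obtain
\begin{equation}\label{K1}
\langle\Delta x_i,p'\rangle\le\langle h,\Delta p\rangle+\nu_i\Delta t_i+C_1(|\Delta t_i|^2+\|h\|^2).
\end{equation}
Taking $h=0$, and then exchanging $x$ and $x'$, gives $|\Delta w|\le C(|\Delta t|+\|\Delta p\|)$.

Next, for a small fixed $\varepsilon>0$, choose $h$ such that $\|h\|=\varepsilon\|\Delta p\|$ and $\langle h,\Delta p\rangle\le-\varepsilon\|\Delta p\|^2/2$. Sum (\ref{K1}) over $i$, use $\sum_i\Delta x_i=0$, and divide by $\nu_m$. With $\tilde t=(t_i)_{i<m}$ and $\mu=(\nu_i/\nu_m)_{i<m}$, we obtain the first of the inequalities
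\begin{align*}
c\|\Delta p\|^2&\le\mu\cdot\Delta\tilde t+\Delta t_m+C|\Delta t|^2,\\
c\|\Delta p\|^2&\le-\mu'\cdot\Delta\tilde t-\Delta t_m+C|\Delta t|^2,
\end{align*}
and the second follows by symmetry. Because $|\Delta t|$ is small, they imply $|\Delta t_m|\le C|\Delta\tilde t|$. Their sum then gives $c\|\Delta p\|^2\le-\Delta\mu\cdot\Delta\tilde t+C_2|\Delta\tilde t|^2$. Define $Y=(C_2+1)\tilde t-\mu\in\R^{m-1}$. Then,
\[|\Delta\tilde t|^2+c\|\Delta p\|^2\le\Delta Y\cdot\Delta\tilde t.\]
Hence, on each piece, $t,p,w$ are Lipschitz functions of the bounded variable $Y$. The budget equations $b_i=w_i-\langle\omega_i,p\rangle$ for $i<m$ thus take the form $b=F(Y)$ with $F:\R^{m-1}\to\R^{m-1}$ Lipschitz. Different prices have different values of $Y$, and so 1) follows from the area formula.

In the setting of 2), the set of endowments with at least $k$ equilibrium prices is $\sigma$-compact, and so the set with infinitely many is Borel. By 1), it meets each of the parallel affine spaces $\{(\omega_i+b_ie)_i\}$ in a null set. Fubini's theorem proves 2). \done

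Our second result goes below two derivatives. Here we no longer have a Lipschitz parametrization, and the total resources must vary.

\head{Theorem 2} Suppose that $\varphi<s<2$. Then every standard economy with three goods and $C^s_*$ utility functions is generically finite.

\head{Proof} We begin with a criterion that is valid for every standard economy. Put $N=\ell-1+m$ and $\Pi=(r,w,\bar p)$.

\head{Lemma 1} Suppose that $M_0\subset M$, $\HH^N(\Pi(M_0))=0$, and $Y_1,Y_2,...:M\to\R^N$ are continuous. Suppose also that for each $x\in M\setminus M_0$, there exist $k,L$ such that $|\Delta\Pi|\le L|\Delta Y_k|$ for all $x'\in M$ near $x$. Then the economy is generically finite.

\head{Proof of Lemma 1} Write $\alpha=(\bar\omega_1,...,\bar\omega_{m-1})$. The equations $\bar\omega_m=r-\sum_{i<m}\bar\omega_i$ and $\omega_{i\ell}=w_i-\bar p\cdot\bar\omega_i$ define a polynomial map $\Omega$ such that $\omega=\Omega(\Pi(x),\alpha)$ whenever $x$ is an equilibrium allocation at $\omega$. Note that $N+(m-1)(\ell-1)=m\ell$.

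For integers $k,L$ and a member $B$ of a countable base of $M$, let $S$ be the set of $x\in B$ such that $|\Delta\Pi|\le L|\Delta Y_k|$ for all $x'\in B$. These countably many sets cover $M\setminus M_0$. On $S$, we have $\Pi=F\circ Y_k$ for some Lipschitz map $F$ defined on $\R^N$. Put $H(v,\alpha)=\Omega(F(v),\alpha)$. Discard all endowments $\Omega(\Pi(x),\alpha)$ with $x\in M_0$. For each $S$, also discard $H(v,\alpha)$ if $H$ has no invertible derivative at $(v,\alpha)$, or if $v$ belongs to the closure of $Y_k(S)$ but is not a density point of this closure. Only a null set is discarded.

Suppose that a remaining $\omega$ has infinitely many equilibrium prices. By compactness, there are equilibrium allocations $x^n\to x$ with $p(x^n)\ne p(x)$. The point $x$ lies in some $S$. Put $v=Y_k(x)$ and $v^n=Y_k(x^n)$. Then $v^n\to v$, and $v^n\ne v$ for large $n$. By density, there exist $\tilde x^n\in S$ with $|Y_k(\tilde x^n)-v^n|=o(|v^n-v|)$. Comparing $x^n$ with $\tilde x^n$ gives $\Pi(x^n)=F(v^n)+o(|v^n-v|)$. Hence $H(v^n,\alpha)-H(v,\alpha)=o(|v^n-v|)$, which contradicts the invertibility of $DH(v,\alpha)$. \done

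Define $E_i(z,t_i)$ locally by $u_i(z,E_i(z,t_i))=t_i$. It is convex in $z$, and
\[\partial_{t_i}E_i=\nu_i,\qquad D_zE_i=-\bar g_i.\]
Applying (\ref{QC}) at $x_i'$ to the bundle $(z_i,E_i(z_i,t_i'))$, and using symmetry, we obtain locally
\begin{equation}\label{W}
|\Delta w_i|\le C(|\Delta t_i|+|\Delta p|).
\end{equation}

From now on, we work under the assumptions of the theorem, so that $N=m+2$. Both $E_i$ and $D_zE_i$ are $C^s$. Let $A_i=D_z^2E_i$, which is positive semi-definite. For $x\in M$, define
\[K(x)=\ker A_1+\cdots+\ker A_m\subset\R^2,\qquad\Gamma(x)=(r,t,\bar p).\]
We say that consumer $i$ is {\bf critical} at $x$ if $D\bar g_i(x_i)$ has rank less than $2$. In this case, $\ker A_i\ne\{0\}$. We say that $x$ is {\bf calm} if $|\Delta p|\le L|\Delta(r,t)|$ for some $L$ and all $x'\in M$ near $x$. These definitions and the next three lemmas apply to any number $m\ge1$ of consumers. The letter $\tau$ always denotes a small power of $1/2$.

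\head{Lemma 2} The points $x\in M$ that are not calm and satisfy $K(x)=\R^2$ have an $\HH^N$-null image under $\Gamma$.

\head{Proof of Lemma 2} Fix $x^0\in M$ and a small closed ball $O$ around $(r,t)(x^0)$. For $(r,t)\in O$, consider the minimization of $\sum_iy_i$ subject to $\sum_iz_i=r$ and $u_i(x_i)\ge t_i$. Because the economy is standard, solutions exist and lie in a fixed compact set. By the first-order conditions and (\ref{QC}), they are exactly the points of $M$ over $(r,t)$. Thus the part of $M$ over $O$ is compact and has nonempty convex fibers. It follows that the part of $M$ over any closed ball in $O$ is connected.

Let $x,x'\in M$ lie over $O$, let $h_1,...,h_m\in\R^2$ be small, and put $h=\sum_ih_i$ and $H=\max_i|h_i|$. Apply (\ref{QC}) at $x_i'$ to the bundle $(z_i+h_i,E_i(z_i+h_i,t_i'))$. Taylor's theorem gives
\[p'\cdot\Delta x_i\le\Delta\bar p\cdot h_i+\nu_i\Delta t_i+\tfrac12h_i^TA_ih_i+C(|\Delta t|^s+|\Delta t|H+H^{s+1}),\]
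where $A_i$ is evaluated at $x$. Add the same inequality with $x,x'$ exchanged and all $h_i=0$, and sum over $i$. The result is
\begin{equation}\label{K2}
\Delta\nu\cdot\Delta t+\Delta\bar p\cdot(\Delta r-h)\le\tfrac12\sum_ih_i^TA_ih_i+C(|\Delta t|^s+|\Delta t|H+H^{s+1}).
\end{equation}
Put $\beta=\tau^{s-1}$ and $\delta=\tau^{1/s}$. Because $s>\varphi$, we have $\beta/\delta=\tau^\eta$ with $\eta=s-1-1/s>0$. We draw two conclusions from (\ref{K2}).

First, consider points over $O$ whose values of $r$ lie in a square of side $3\tau$. Taking $h_1=\Delta r$ and the other $h_i=0$, we see that $\hat t=t/\tau$ and $\hat\nu=\nu/\beta$ satisfy
\[\Delta\hat\nu\cdot\Delta\hat t\le C_0(|\Delta\hat t|^2+1).\]
For $Y=(C_0+1)\hat t-\hat\nu$, this says that $\Delta Y\cdot\Delta\hat t\ge|\Delta\hat t|^2-C_0$. So $|\Delta Y|\le1$ implies $|\Delta(\hat t,\hat\nu)|\le C$. Because $Y\in\R^m$ and $|Y|\le C/\tau$, a family of these points that is $1$-separated in $(\hat t,\hat\nu)$ has at most $C\tau^{-m}$ members.

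Second, fix $L$, and let $S$ be the set of $x\in M$ over the ball with the same center as $O$ and half its radius, such that every $h\in\R^2$ is a sum of vectors $h_i\in\ker A_i$ with $|h_i|\le L|h|$. Countably many such sets cover $\{x\,|\,K(x)=\R^2\}$. Suppose that $x\in S$, $|\Delta(r,t)|\le6\tau$, and $|\Delta\nu|\le3\delta$. If $\Delta p\ne0$, then (\ref{K2}) with $h=-\delta\Delta\bar p/|\Delta\bar p|$ gives
\[(\delta-6\tau)|\Delta p|\le C(\tau\delta+\tau^s+\delta^{s+1})\le C\tau\delta.\]
Hence, in any case,
\begin{equation}\label{FL}
|\Delta p|\le C\tau.
\end{equation}

Call $x\in S$ {\bf $\tau$-bad} if some $x'\in M$ satisfies $|\Delta(r,t)|\le\tau$ and $|\Delta\nu|\ge\delta$. By (\ref{FL}), a point that is $\tau$-bad for only finitely many $\tau$ is calm. Consider a family of $\tau$-bad points with $r$ in a given square of side $\tau$, any two of which satisfy $|\Delta t|>3\tau$ or $|\Delta\nu|>3\delta$. By connectedness, for each member and each integer $0\le j\le\delta/\beta$, there is a point of $M$ with $|\Delta(r,t)|\le\tau$ and $|\Delta\nu|=j\beta$. All the points so obtained are $1$-separated in $(\hat t,\hat\nu)$. The family therefore has at most $C\tau^{-m+\eta}$ members. Take a maximal family in each of the $C\tau^{-2}$ squares. By (\ref{FL}), the image of the $\tau$-bad points under $\Gamma$ is covered by $C\tau^{-N+\eta}$ balls of radius $C\tau$. The covering principle proves the lemma. \done

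The case $\dim K(x)=1$ requires the following estimate. Here, osc denotes the supremum minus the infimum, and it is zero on the empty set.

\head{Lemma 3} Let $I_0,...,I_m$ be compact intervals. Suppose that the functions $Q_i(a,\xi)$ and $Z_i(a,\xi)$ on $I_0\times I_i$ have $C^s$ norms at most $\Lambda$, and satisfy $\partial_\xi Q_i\ge0$ and $\partial_aQ_i=-\partial_\xi Z_i$. For $0<\varepsilon<1/2$, $a\in I_0$, and $q\in\varepsilon\mathbb Z$, define
\begin{gather*}
J_i(a,q)=\{\xi\in I_i\,|\,|Q_i(a,\xi)-q|\le\varepsilon\},\qquad\rho(a,q)=\max_i|J_i(a,q)|,\\
\sigma(a,q)=\inf_{|k|\le\Lambda}\sum_i\mathop{\rm osc}_{\xi\in J_i(a,q)}(Z_i(a,\xi)-k\xi).
\end{gather*}
Then $\sum_q\rho(a,q)\sigma(a,q)\le H(a)$ for a measurable function $H$ with
\[\int_{I_0}H\le C\varepsilon^{s/(s+1)}|\log\varepsilon|^3,\]
where $C$ depends only on $s,m,\Lambda$ and the intervals.

\head{Proof of Lemma 3} Put $A=\varepsilon^{s/(s+1)}$. For dyadic intervals $J\subset I_i$ and $J'\subset I_j$ with $\varepsilon\le|J|\le|J'|$, define
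\[h(a)=\int_JQ_i(a,\xi)d\xi-\frac{|J|}{|J'|}\int_{J'}Q_j(a,\xi)d\xi.\]
Then $-h'(a)$ is the increment of $Z_i(a,\xi)-k\xi$ over $J$, where $k$ is the average slope of $Z_j(a,\cdot)$ on $J'$. In particular, the $C^s$ norm of $h'$ is at most $4\Lambda$. Let $\phi_{J,J'}$ equal $|h'|$ where $|h'|>A$ and $|h|\le2\varepsilon|J|$, and equal zero elsewhere. We suppress $i,j$ from the notation.

Divide $I_0$ into at most $CA^{-1/s}$ intervals, on each of which $h'$ differs from an affine function $l$ by at most $A/2$. In each of them, $\{|h'|>A\}$ is contained in $\{|l|>A/2\}$. The latter set consists of at most two intervals, on each of which $h$ is monotone. Therefore,
\begin{equation}\label{PHI}
\int_{I_0}\phi_{J,J'}\le C\varepsilon|J|A^{-1/s}=CA|J|.
\end{equation}

Fix $(a,q)$. The sets $J_i(a,q)$ are intervals. If $\rho\le4\varepsilon$, then $\sigma\le CA$. Otherwise, choose $j$ and a dyadic interval $J'\subset J_j(a,q)$ with $|J'|\ge\rho/4$, and use the corresponding slope $k$. Apart from two end pieces of length at most $2\varepsilon$, any subinterval of $J_i(a,q)$ is a union of at most $C|\log\varepsilon|$ nonoverlapping dyadic intervals $J$ with $\varepsilon\le|J|\le|J'|$. Each of them satisfies $|h(a)|\le2\varepsilon|J|$. Thus,
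\[\sigma(a,q)\le C|\log\varepsilon|\Big(A+\sum_{J}\phi_{J,J'}(a)\Big).\]
For a fixed $a$, each $\xi$ belongs to $J_i(a,q)$ for at most three values of $q$. Hence $\sum_q\rho\le C$, and each $J'$ is chosen at most three times. We may therefore take
\[H=C|\log\varepsilon|\Big(A+\sum_{J,J'}|J'|\phi_{J,J'}\Big).\]
Because $\sum_{J,J'}|J||J'|\le C|\log\varepsilon|^2$, the claim follows from (\ref{PHI}). \done

\head{Lemma 4} The points $x\in M$ that are not calm, satisfy $\dim K(x)=1$, and have all consumers critical, have an $\HH^N$-null image under $\Gamma$.

\head{Proof of Lemma 4} Call $x\in M$ {\bf degenerate} if $\dim K(x)=1$ and all consumers are critical. It suffices to argue near one degenerate point. Choose orthonormal coordinates $z=(\zeta,\xi)$ in which $K$ at this point is the $\xi$-axis, and write $r=(r_1,r_2)$ and $-\bar p=(a,q)$ accordingly. Then $\partial_\zeta^2E_i>0$, and we can solve $\partial_\zeta E_i=a$ as $\zeta=Z_i(a,\xi,t_i)$ on a compact box $I_0\times I_i\times T_i$. Put $Q_i(a,\xi,t_i)=\partial_\xi E_i(Z_i,\xi,t_i)$. These functions are $C^s$, and differentiation gives
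\[\partial_aZ_i\ge c,\qquad\partial_aQ_i=-\partial_\xi Z_i,\qquad\partial_\xi Q_i=\det A_i/\partial_\zeta^2E_i\ge0.\]
Below, we consider only points of $M$ in these boxes, and only degenerate points in fixed smaller concentric boxes. The equations are
\[Q_i(a,\xi_i,t_i)=q,\qquad r_1=\sum_iZ_i(a,\xi_i,t_i),\qquad r_2=\sum_i\xi_i.\]
Consumer $i$ is critical if and only if $\partial_\xi Q_i=\partial_{t_i}Q_i=0$, and then $\ker A_i$ is spanned by $(-\partial_aQ_i,1)$. So at a degenerate point, all $Q_i$ have the same gradient $(\kappa,0,0)$.

Divide the space of $(a,r_2,t)$ into cubes of side $\tau$. Let $D$ be a cube over which there is a degenerate point, and choose one such point $x^D$. Let $3D$ be the concentric cube of side $3\tau$. With $\kappa$ taken at $x^D$, put
\[\lambda_D(a)=q^D+\kappa(a-a^D),\qquad f_i=Q_i-\lambda_D.\]
Then $f_i$ and its gradient vanish at $(a^D,\xi_i^D,t_i^D)$, and so $f_i=O(\tau^s)$ within a distance $O(\tau)$ of this point. We claim that, for every $x\in M$ over $3D$,
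\begin{equation}\label{RIG}
|f_i(a'',\xi_i,t_i'')|\le C_1\tau^s
\end{equation}
for all $(a'',t_i'')$ in the projection of $3D$.

Because $|r_2-r_2^D|\le2\tau$, some $j$ satisfies $\xi_j\le\xi_j^D+2\tau$. By monotonicity in $\xi$, we have $q-\lambda_D(a)=f_j(a,\xi_j,t_j)\le C\tau^s$. The opposite bound is similar. Thus $|f_i(a,\xi_i,t_i)|\le C\tau^s$ for every $i$. Now suppose that $\xi_i\ge\xi_i^D$; the other case is symmetric. The function $f=f_i(\cdot,\xi_i,\cdot)$ is at least $f_i(\cdot,\xi_i^D,\cdot)$, and so $f\ge-C\tau^s$ on the ball of radius $5\tau$ around $v=(a,t_i)$. Because $f$ is $C^s$,
\[f(v+h)+f(v-h)\le2f(v)+C|h|^s.\]
Hence $f\le C\tau^s$ on this ball as well, which proves (\ref{RIG}). Enlarging $C_1$, we may assume that (\ref{RIG}) also holds with $\xi_i^D\pm\tau$ in place of $\xi_i$.

Apply Lemma 3 with $\varepsilon=2C_1\tau^s$ and with $t$ frozen at the center $t^0$ of the $t$-projection of $D$. For $a''$ in the $a$-projection of $D$, let $q_D(a'')$ be a point of $\varepsilon\mathbb Z$ nearest to $\lambda_D(a'')$. By (\ref{RIG}), every $x\in M$ over $3D$ satisfies $\xi_i\in J_i(a'',q_D(a''))$, and $\rho(a'',q_D(a''))\ge\tau$. Define
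\[\sigma_D=\inf_{a''}\sigma(a'',q_D(a'')).\]
For $x,x'\in M$ over $3D$, we obtain
\begin{equation}\label{OSC}
\Big|\sum_i[Z_i(a,\xi_i',t_i)-Z_i(a,\xi_i,t_i)]\Big|\le\sigma_D+C|\Delta r_2|+C\tau|\Delta\xi|^{s-1}.
\end{equation}
Indeed, with $(a'',t^0)$ in place of $(a,t)$, the left side is at most $\sigma(a'',q_D(a''))+\Lambda|\Delta r_2|$. The gradient of the sum with respect to $(a,t)$ is $O(|\Delta\xi|^{s-1})$, which accounts for the last term. Also, (\ref{RIG}) gives
\begin{equation}\label{DQ}
|\Delta q|\le C|\Delta a|+C\tau^s.
\end{equation}
In particular, $|\Delta r_1|\le\sigma_D+C\tau$ and $|\Delta q|\le C\tau$. So the image under $\Gamma$ of the points over $D$ is covered by $C(1+\sigma_D/\tau)$ balls of radius $\tau$.

We next estimate $\sum_D\sigma_D$. Consider the cubes with given $a$- and $t$-projections, and fix $a''$ and $q$. If $q_D(a'')=q$, then $r_2^D$ lies in the interval $\sum_iJ_i(a'',q)$, and $\rho(a'',q)\ge\tau$. This happens for at most $C\rho(a'',q)/\tau$ cubes. The sum of $\sigma_D$ over the cubes under consideration is therefore at most $CH(a'')/\tau$. Average over $a''$, and sum over all $a$- and $t$-projections. Lemma 3 gives
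\[\sum_D\sigma_D\le C\tau^{-N}\tau^{s^2/(s+1)}|\log\tau|^3\le C\tau^{-N+1+2\eta}\]
for some $\eta>0$, because $s^2>s+1$. Call $D$ {\bf bad} if $\sigma_D>\tau^{1+\eta}$. The image of the points over bad cubes is covered by at most
\[C\tau^{-1-\eta}\sum_D\sigma_D\le C\tau^{-N+\eta}\]
balls of radius $\tau$.

By the covering principle, it remains to show that a degenerate point $x$ is calm if it lies over a bad cube for only finitely many $\tau$. Let $x'\in M$ be near $x$. If $\Delta(a,r,t)=0$, then $\Delta q=0$ by (\ref{DQ}) with $\tau\to0$. Otherwise, choose $\tau$ such that $\tau/2<|\Delta a|+|\Delta(r,t)|\le\tau$. Then $x'$ lies over $3D$, where $D$ is the cube of $x$. From (\ref{OSC}) and $\partial_aZ_i\ge c$,
\[c|\Delta a|\le C|\Delta(r,t)|+\tau^{1+\eta}+C\tau|\Delta\xi|^{s-1}.\]
The last two terms are $o(\tau)$ as $x'\to x$. Hence $|\Delta a|\le C|\Delta(r,t)|$ near $x$, and (\ref{DQ}) shows that $x$ is calm. \done

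We can now prove the theorem. For $x\in M$, let $I$ be the set of critical consumers, or $I=\{1\}$ if there are none. Let $x_I,r_I,t_I,\Gamma_I$ refer to the economy that consists of the members of $I$. Every allocation of a single consumer is calm. So, by Lemmas 2 and 4, either $x_I$ is calm, or $\Gamma_I(x_I)$ belongs to an $\HH^{|I|+2}$-null set that depends only on $I$. Let $M_0$ be the set of $x$ for which $x_I$ is not calm.

For each $j\notin I$, the inverse function theorem provides one of the three coordinates $c_j$ of $x_j$ such that $(\bar g_j,c_j)$ is bi-Lipschitz near $x_j$. Together with (\ref{W}), this shows that for any two points of $M$ near $x$,
\[|\Delta\Pi|\le C\Big(|\Delta\Gamma_I|+\sum_{j\notin I}|\Delta c_j|\Big).\]
Thus $\Pi(M_0)$ is covered by countably many Lipschitz images of subsets of products of an $\HH^{|I|+2}$-null set and $\R^{m-|I|}$. It is therefore $\HH^N$-null. If $x\notin M_0$, then $|\Delta\Pi|\le L|\Delta Y|$ for $x'$ near $x$, where $Y=(r_I,t_I,(c_j)_{j\notin I})\in\R^N$. There are only finitely many such maps $Y$, and Lemma 1 applies. \done

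Our last result shows that the exponents in both theorems are optimal. Note that the inequality $s<1+1/s$ is equivalent to $s<\varphi$.

\head{Theorem 3} Suppose that $1<s\le s'<1+1/s$. Then there exists a standard economy with two consumers and three goods that has the following properties.
\begin{enumerate}[1)]
\item Both utility functions are strictly quasi-concave, $u_1$ is $C^s_*$ and $C^{s'}$, and $u_2$ is concave and $C^3$.
\item Every endowment in a set of positive measure has infinitely many equilibrium prices.
\end{enumerate}

\head{Proof} Starting from $[1,2]$, remove at step $n\ge1$ an open {\bf gap} of length $\rho_n=2^{-n}n^{-2}$ from the middle of each of the $2^{n-1}$ remaining intervals. The resulting Cantor set $P$ has measure $1-\pi^2/12>0$. Under the normalized Lebesgue measure on $P$, the left--right choices that locate a point are independent and fair. By the Borel--Cantelli lemma, for almost every point and all large $n$, both choices occur at the steps $n+1,...,n+\lceil\sqrt n\rceil$. Hence almost every $v\in P$ has the following property.
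\begin{enumerate}[(G)]
\item For all large $n$, each of $]v-2^{-n},v[$ and $]v,v+2^{-n}[$ contains the closure of a gap of length $2^{-n(1+o(1))}$.
\end{enumerate}

Choose $k\ge2$ such that $ss'k<(s+1)k-1$, and put $\alpha=(s+1)k$. Choose nonnegative smooth functions $\beta,\phi$ on $\R$ such that $\beta$ is positive exactly on $]0,1[$, $\phi$ is supported in $[1/4,3/4]$, and $\phi(1/2)=1$. For a gap $G$ of length $\rho_G$, let $\beta_G,\phi_G$ be their transfers to $G$ by the increasing affine change of variable. Let $\theta$ be a smooth function with compact support in $\R_{++}$ that equals $1$ on $[1/2,3]$.

Define $\psi$ on $\R_{++}$ as follows. On $[1,2]$, let $\psi''=\sum_G\rho_G^{\alpha-2}\beta_G$. Outside $[1,2]$, let $\psi''$ be smooth, positive, vanishing to infinite order at $1$ and $2$, and equal to $\xi^{-2}$ outside $]1/2,3[$. Choose the constants of integration so that $\psi'(+\infty)=0$ and $\psi(2)=2$. Then $\psi$ is $C^3$ and strictly convex, $\psi'<0$, and $\psi(0+)=+\infty$. Let $\chi:\R_{++}\to\R$ be smooth and concave, with $\chi(0+)=-\infty$ and $\chi(y)=y$ for $y\ge1$. For a small $\varepsilon>0$, put
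\begin{align*}
V(\zeta,\xi)&=-\log\zeta+\psi(\xi),\\
W(\zeta,\xi)&=\varepsilon\theta(\zeta)\sum_G\rho_G^\alpha\phi_G(\xi)\sin(\zeta/\rho_G^k),\\
\gamma(t)&=\varepsilon\sum_G\rho_G^{s'}\phi_G(t).
\end{align*}
The $j$-th derivatives of a term of $W$ are $O((\rho_G^k)^{s+1-j})$, and the terms have disjoint supports. Thus $W$ is $C^{s+1}$. Similarly, $\gamma$ is $C^{s'}$.

For $z=(\zeta,\xi)$, define $u_2(z,y)=\chi(y)-V(z)$, and let $u_1(z,y)$ be the unique solution $t$ of
\begin{equation}\label{U1}
\chi(y)=t+V(z)+W(z)-\gamma(t)\xi\theta(\xi).
\end{equation}
For small $\varepsilon$, the right side has a derivative in $t$ between $1/2$ and $2$. Hence $u_1$ is $C^{s'}$, $Du_1\gg0$, and $u_1-u_2$ is bounded. The normal field $g_1$ involves $DV,DW$, and $\gamma(u_1)$, but not $\gamma'$. So it is $C^s$. On the support of $\phi_G$, we have $\psi''\ge c\rho_G^{\alpha-2}$. Because $\alpha\ge2k$, it follows that
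\[|W_{\zeta\zeta}|\le C\varepsilon\zeta^{-2},\qquad|W_{\xi\xi}|\le C\varepsilon\psi'',\qquad W_{\zeta\xi}^2\le C\varepsilon^2\zeta^{-2}\psi''.\]
Also, $|\gamma(t)(\xi\theta)''|\le C\varepsilon\psi''$. Therefore, for small $\varepsilon$, the Hessian in $z$ of the right side of (\ref{U1}) is at least $D^2V/2$, and this side is strictly convex in $z$. We conclude that the economy is standard and that 1) holds.

To prove 2), choose $\xi^*,t_1^*\in P$ with property (G). Choose $\zeta^*\in\,]1,2[$ such that $|\cos(\zeta^*/\rho_n^k)|\ge n^{-2}$ for all large $n$; almost every $\zeta^*$ qualifies, by the Borel--Cantelli lemma. Choose $t_2^*\in[1,2]$ and a small $d\in\R^2$ with $d_1\ne0$. Put $z^*=(\zeta^*,\xi^*)$, $\bar p^*=-DV(z^*)$, and
\[\omega_1=(z^*-d,\ t_1^*+V(z^*)+\bar p^*\cdot d),\qquad\omega_2=(z^*+d,\ t_2^*+V(z^*)-\bar p^*\cdot d).\]
The map $(z^*,d,t_1^*,t_2^*)\mapsto\omega$ is a diffeomorphism onto its image. So these endowments form a set of positive measure. Fix one of them.

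For small $q\ge0$, let $z(q)=(\zeta(q),\xi(q))$ be the unique minimizer of the strictly convex function
\[V(z)+W(z)+V(2z^*-z)-q\xi.\]
It is continuous in $q$. Because $DW(z^*)=0$, we have $z(0)=z^*$. For $q>0$, the point $z^*$ is not the minimizer, and so $\xi(q)>\xi^*$. Define
\begin{align*}
\bar p(q)&=-DV(2z^*-z(q)),\\
y(q)&=\omega_{13}+\bar p(q)\cdot(\bar\omega_1-z(q)),\\
T(q)&=y(q)-V(z(q))-W(z(q))+q\xi(q).
\end{align*}
Then $T$ is continuous and $T(0)=t_1^*$. Give $(z(q),y(q))$ to consumer 1 and the remainder to consumer 2. For small $q$, both hold more than one unit of the last good. Suppose that
\begin{equation}\label{FIX}
\gamma(T(q))=q.
\end{equation}
Then consumer 1 has utility $T(q)$ by (\ref{U1}), and the first-order conditions for $z(q)$ say that $\bar g_1=\bar g_2=\bar p(q)$. So we have an equilibrium. Different solutions of (\ref{FIX}) give different utilities, and hence different prices. It suffices to show that (\ref{FIX}) has arbitrarily small positive solutions.

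For large $n$, take a gap $G\subset\,]\xi^*,\xi^*+2^{-n}[$ as in (G), and a small $q_n>0$ such that $\xi(q_n)$ is its midpoint. Write $z(q_n)=(\zeta,\xi)$. On $[1,2]$, the quantities $\psi''$, $|W_\xi|$, and $|W|$ are bounded by constant multiples of the distance to $P$ raised to the powers $\alpha-2$, $\alpha-1$, and $\alpha$, respectively. The first-order condition in $\xi$ gives
\begin{equation}\label{QN}
q_n=\psi'(\xi)-\psi'(2\xi^*-\xi)+W_\xi\le C2^{-n(\alpha-1)}.
\end{equation}
The first-order condition in $\zeta$ is
\[\frac1\zeta-\frac1{2\zeta^*-\zeta}=\varepsilon\rho_G^{sk}\cos(\zeta/\rho_G^k).\]
It implies that $|\zeta-\zeta^*|\le C\rho_G^{sk}$. Thus the cosine differs from $\cos(\zeta^*/\rho_G^k)$ by $O(\rho_G^{(s-1)k})$, and its absolute value is at least $cn^{-2}$. Therefore,
\[|\zeta-\zeta^*|=2^{-n(sk+o(1))}.\]
Expanding the definition of $T$, we find that
\[T(q_n)-t_1^*=-\frac{d_1}{(\zeta^*)^2}(\zeta-\zeta^*)+O\big(|\zeta-\zeta^*|^2+2^{-n(\alpha-1)}\big).\]
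Because $\alpha-1>sk$, we have $|T(q_n)-t_1^*|=2^{-n(sk+o(1))}$. By property (G) for $t_1^*$ and the intermediate value theorem, the image $T(]0,q_n])$ contains the closure of a gap of length $2^{-n(sk+o(1))}$. At an endpoint of this gap, $\gamma=0$. At its midpoint, $\gamma=2^{-n(ss'k+o(1))}$, which exceeds $q_n$ by (\ref{QN}) and the choice of $k$. So $\gamma(T(q))-q$ takes both signs on $]0,q_n]$, and has a zero there. Because $q_n\to0$, this proves 2). \done

\section{Remarks}
The golden ratio has a simple interpretation. Suppose that two consumers have a common direction of almost perfect substitution. A change $\tau$ in a utility level can tilt an indifference surface in this direction by $\tau^s$, and so cause a large trade. A single indifference surface is $C^{s+1}$, one degree smoother than the normal field. It can therefore carry ripples of height $\tau^s$ and slope $(\tau^s)^{s/(s+1)}$, and the trade moves the price by this slope. The price change feeds back into the utility level. The feedback is larger than $\tau$ precisely when $s^2<s+1$.

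Three is the smallest number of goods for which this can occur. If $\ell=2$, then every standard economy with $C^1_*$ utility functions is generically finite. Indeed, $\partial_zE_i$ is then locally Lipschitz and nondecreasing in the scalar $z$. For nearby $x,x'\in M$, some $i$ satisfies $\Delta z_i\le|\Delta r|$, and so $-\Delta\bar p\le C|\Delta(r,t)|$. The opposite bound is symmetric. By (\ref{W}), Lemma 1 applies with $Y=(r,t)$ and $M_0=\emptyset$.

On the other hand, Theorem 3 extends to every $\ell>3$. Add the logarithms of the new goods to $\chi(y)$ for both consumers. These goods are then shared equally at prices that do not depend on $q$, and the proof is unchanged. Letting $s\downarrow1$ and $s'\uparrow2$, we see that the Lipschitz condition on $Du_i$ in Theorem 1 cannot be replaced by a H\"older condition with any exponent less than one, even within the class $C^1_*$.

Theorems 1 and 3 also strengthen the observation of Debreu (1976) that a $C^1$ normal field need not come from a non-degenerate $C^2$ function. The preference of consumer 1 in Theorem 3 has no such representation, and this can be detected by counting equilibria. Note also that claim 1) of Theorem 1 holds for each fixed vector of total resources, and perturbs only the distribution of the num\'eraire. Unlike Debreu's theorem, however, our results do not assert that the exceptional set of endowments is closed.

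Two problems remain open. The first is the critical case $s=\varphi$ for three goods. The second is the threshold for $C^s_*$ utility functions when $\ell\ge4$. Our results place it in $[\varphi,2]$. The proof of Lemma 2 does not depend on the number of goods in an essential way. Lemmas 3 and 4, however, use the fact that the common flat direction is one-dimensional, and we do not know whether the threshold increases with $\ell$.

\section*{Reference}
\begin{description}
\item{[1]} Alberti, G. and Ambrosio, L. (1999) ``A Geometrical Approach to Monotone Functions in $\R^n$.'' Mathematische Zeitschrift 230, pp.259-316.
\item{[2]} Blume, L. E. and Zame, W. R. (1992) ``The Algebraic Geometry of Competitive Equilibrium.'' In: Neuefeind, W. and Riezman, R. (eds.) Economic Theory and International Trade. Springer, Berlin.
\item{[3]} Debreu, G. (1970) ``Economies with a Finite Set of Equilibria.'' Econometrica 38, pp.387-392.
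\item{[4]} Debreu, G. (1972) ``Smooth Preferences.'' Econometrica 40, pp.603-615.
\item{[5]} Debreu, G. (1976) ``Smooth Preferences, A Corrigendum.'' Econometrica 44, pp.831-832.
\item{[6]} Federer, H. (1969) Geometric Measure Theory. Springer, Berlin.
\item{[7]} Ha, T. X. D. (2023) ``On the Equilibrium Prices of a Regular Locally Lipschitz Exchange Economy.'' Preprint, Optimization Online.
\item{[8]} Hosoya, Y. (2022) ``Differential Characterization of Quasi-Concave Functions without Twice Differentiability.'' Preprint, arXiv.
\item{[9]} Ioffe, A. D. (2011) ``Variational Analysis and Mathematical Economics 2: Nonsmooth Regular Economies.'' Advances in Mathematical Economics 14, pp.17-38.
\item{[10]} Kannai, Y. (1977) ``Concavifiability and Constructions of Concave Utility Functions.'' Journal of Mathematical Economics 4, pp.1-56.
\item{[11]} Katzner, D. W. (1968) ``A Note on the Differentiability of Consumer Demand Functions.'' Econometrica 36, pp.415-418.
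\item{[12]} Kiselman, C. O. (1986) ``How Smooth is the Shadow of a Smooth Convex Body?'' Journal of the London Mathematical Society 33, pp.101-109.
\item{[13]} Minty, G. J. (1962) ``Monotone (Nonlinear) Operators in Hilbert Space.'' Duke Mathematical Journal 29, pp.341-346.
\item{[14]} Pascoa, M. R. and Werlang, S. R. C. (1999) ``Determinacy of Equilibria in Nonsmooth Economies.'' Journal of Mathematical Economics 32, pp.289-302.
\item{[15]} Rader, T. (1973) ``Nice Demand Functions.'' Econometrica 41, pp.913-935.
\item{[16]} Shannon, C. (1994) ``Regular Nonsmooth Equations.'' Journal of Mathematical Economics 23, pp.147-165.
\item{[17]} Shannon, C. and Zame, W. R. (2002) ``Quadratic Concavity and Determinacy of Equilibrium.'' Econometrica 70, pp.631-662.
\item{[18]} Smale, S. (1974) ``Global Analysis and Economics IIA: Extension of a Theorem of Debreu.'' Journal of Mathematical Economics 1, pp.1-14.
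\item{[19]} Yomdin, Y. (1983) ``The Geometry of Critical and Near-Critical Values of Differentiable Mappings.'' Mathematische Annalen 264, pp.495-515.
\end{description}

\end{document}
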